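\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{The price of dependence in infinite joint species distribution models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite joint species distribution models describe presence--absence data by a multivariate probit model with infinitely many species. We determine how accurately their joint law can be learned when the correlation matrix is unrestricted. Suppose that the occurrence probabilities are bounded by a sequence of order $j^{-1/\sigma}$, with $0<\sigma<1$, and that the covariates have fixed dimension and known distribution. Up to logarithmic factors, the minimax squared Hellinger risk is $n^{-(1-\sigma)/(1+\sigma-\sigma^2)}$. This is polynomially slower than for independent species, and polynomially faster than the bound obtained by counting correlations. At accuracy $\epsilon$, dependence multiplies the effective number of parameters by the number of species whose occurrence probability can reach $\epsilon$. Over the same class, the worst-case error of the best approximation with $K$ latent factors is $K^{1/2-1/\sigma}$, again up to logarithms. We also obtain the estimation rate for the occurrence profile of the \texttt{TRACE} model of Stolf and Dunson. The estimators attaining these rates are not computationally efficient.
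\end{abstract}

\section{Introduction}

A biodiversity survey records, for each of $n$ samples, covariates $x_i\in\mathbb{R}^q$ and indicators $y_{ij}$ of whether species $j$ was detected. For groups such as fungi, the species list keeps growing with sampling effort and most of its members are rare. \citet{stolf} accommodate this by giving the multivariate probit model infinitely many responses:
\begin{equation}\label{eq:model}
y_{ij}=\one(\alpha_j+x_i^\top\beta_j+\varepsilon_{ij}>0),\qquad \varepsilon_i\sim N(0,\Sigma),\qquad j=1,2,\ldots,
\end{equation}
where $\Sigma$ is a correlation matrix. Their \texttt{TRACE} prior on the intercepts keeps each sample finite, and yields explicit formulas for species richness and for the expected number of common species.

The difficult parameter is $\Sigma$. The fungal data in that article contain 134 samples and 1021 species, and hence more than half a million correlations. The authors regard shrinkage as indispensable, and propose two directions for further work. One is a factor representation of $\Sigma$. The other is to introduce dependence in communities with power-law behaviour, such as those generated by the three-parameter Indian buffet process \citep{teh}. This article determines how much can be achieved in either direction.

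A parameter count gives a benchmark. If the occurrence probabilities decay like $j^{-1/\sigma}$, then $m\asymp\epsilon^{-\sigma/(1-\sigma)}$ species suffice to describe all but a fraction $\epsilon$ of the samples. Fitting $m$ independent species gives squared Hellinger risk $n^{-(1-\sigma)}$, up to logarithms. Fitting all their correlations gives the bound $n^{-(1-\sigma)/(1+\sigma)}$.

We show that the minimax exponent for unrestricted $\Sigma$ lies strictly between these two. With $q$ fixed and the covariate distribution known, it is
\begin{equation}\label{eq:kappa}
\kappa=\frac{1-\sigma}{1+\sigma-\sigma^2}.
\end{equation}
For $\sigma=1/2$ the benchmarks are $1/2$ and $1/3$, and $\kappa=2/5$. The effective number of parameters is $m$ times the number of \emph{common} species, in the sense of \citet{stolf} with threshold $\epsilon$. The lower bound comes from a community in which rare species appear mostly during occasional blooms, alongside many common ones. The upper bound shows that no correlation matrix is substantially harder to handle. We also show that about $\epsilon^{-2\sigma/(2-\sigma)}$ latent factors are necessary and sufficient to approximate every such community to accuracy $\epsilon$.

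The closest statistical theory concerns more restricted settings. \citet{chakraborty} obtain optimal rates for individual coefficients and correlations, with occurrence probabilities bounded away from zero. \citet{mauri} treat a logistic model with many species, bounded coefficients and a fixed number of factors. \citet{eriksson} allows within-sample dependence when predicting the number of unseen species, which is a different target. For the joint law under \eqref{eq:model} with unrestricted $\Sigma$, we know of no earlier improvement on the parameter count. Borrowing information from common species to describe rare ones is the idea behind the method of \citet{coral}, although our results do not analyse that method.

Our proofs borrow from work on halfspaces. Splitting a Gaussian vector into many summands and replacing them one at a time is a form of Lindeberg's method, used for threshold functions by \citet{kane}. \citet{cds} combine random projection with Gaussian comparison to reduce the dimension of a system of halfspaces. For arbitrary functions of the sign pattern, as total variation requires, their dimension is polynomial in the number of halfspaces. Our comparison inequality exploits sparsity instead, and lets different species be described to different precision.

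\section{Estimation and Approximation Framework}

\subsection{Model specification}

We regard $(\alpha,\beta,\Sigma)$ in \eqref{eq:model} as fixed and unknown. The pairs $(x_i,y_i)$ are independent and identically distributed. The covariate $x_i$ is independent of $\varepsilon_i$ and has a known but arbitrary distribution $G$; the case $q=0$ is included. We allow $\alpha_j=-\infty$, meaning that species $j$ never occurs.

An \emph{envelope} is a summable sequence $1\ge\pi_1\ge\pi_2\ge\cdots\ge0$, as in the envelope classes of \citet{boucheron}. Let $\cP(\pi)$ be the set of laws of $(x_i,y_i)$ under \eqref{eq:model} such that
\[
\pr(y_{ij}=1)=\int\Phi(\alpha_j+x^\top\beta_j)\,G(dx)\le\pi_j\qquad(j\ge1).
\]
The coefficients need not be bounded, and $\Sigma$ is any positive semidefinite matrix with unit diagonal.

Write $h^2(P,Q)=\int\{(dP)^{1/2}-(dQ)^{1/2}\}^2$ and $\tv(P,Q)=\sup_A|P(A)-Q(A)|$, so that $h^2/2\le\tv\le h$. The minimax risk is
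\[
R_n(\pi)=\inf_{\hat P}\ \sup_{P\in\cP(\pi)}E\{h^2(\hat P,P)\}.
\]
The infimum covers all estimators, including the posterior predictive distribution under any prior.

\begin{definition}\label{def:counts}
Let $s_j=\sum_{l\ge j}\pi_l$. For $0<\epsilon\le\min(1,s_1)$, define
\begin{gather*}
c^{(\epsilon)}=\#\{j:\pi_j\ge\epsilon\},\qquad m^{(\epsilon)}=\max\{j:s_j\ge\epsilon\},\\
D^{(\epsilon)}=\#\{(l,j):1\le l\le j\le m^{(\epsilon)},\ s_ls_j\ge l\epsilon^2\}.
\end{gather*}
\end{definition}

Thus $c^{(\epsilon)}$ counts the species that can be common, and $m^{(\epsilon)}$ is a truncation level. The quantity $D^{(\epsilon)}$ replaces the number of pairs as the effective dimension of $\Sigma$.

\subsection{Minimax rates and connection to Indian buffet processes}

We begin with two bounds that hold for every envelope. All proofs are collected in the supplementary materials.

\begin{theorem}\label{thm:upper}
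Let $0<\epsilon\le\min(1,s_1)$, $m=m^{(\epsilon)}$, $D=D^{(\epsilon)}$ and $L=\log(em/\epsilon)$. There is a set of at most $\exp\{CL^2(D+qm)\}$ laws in $\cP(\pi)$, with all species beyond the $m$th absent, that approximates every member of $\cP(\pi)$ within $CL^3\epsilon$ in total variation. Consequently,
\begin{equation}\label{eq:upper}
R_n(\pi)\le CL^3\Big(\epsilon+\frac{D+qm}{n}\Big).
\end{equation}
The constant $C$ is universal.
\end{theorem}

The proof describes the correlations among the most frequent species in full. Each group of rarer species is described through its correlations with the leading species, together with a random projection of what remains. The rarer the group, the shorter the description of each member can be.

The theorem is also informative for a finite list of $p$ species with $s_1\le\gamma$. Then $D^{(\epsilon)}\le p\gamma^2/\epsilon^2$. For fixed $\gamma$, $q$ and accuracy, a sample size nearly linear in $p$ suffices, although there are of order $p^2$ unknown correlations.

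\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1$, and let $d\ge1$ and $r\ge5$ be integers with $\pi_{2d}\ge\epsilon$ and $\pi_{2d+r}\ge\epsilon/r$. For a universal constant $c>0$,
\[
R_n(\pi)\ge\frac{c\,\epsilon}{\{\log(2/\epsilon)\}^{1/2}}\qquad\text{whenever }n\le\frac{c\,rd}{\epsilon}.
\]
The bound holds on a subfamily in which $\beta=0$ and $\alpha$ is known, so that only $\Sigma$ is unknown.
\end{theorem}

In this subfamily, a bloom occurs in roughly a fraction $\epsilon$ of the samples. During a bloom, $2d$ common species reveal the signs of many of $d$ hidden environmental variables. Each of $r$ rare species responds to its own combination of those variables. Learning that combination takes about $d$ sightings, and a sighting occurs about once in $r/\epsilon$ samples.

We call $\pi$ a \emph{power-law envelope of index} $\sigma\in(0,1)$ if $j^{1/\sigma}\pi_j$ is bounded away from zero and infinity. The ranked feature probabilities of a three-parameter Indian buffet process with discount $\sigma$ decay in this way \citep{teh,broderick}. From here on, constants may depend on the envelope and on $q$, which is fixed.

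\begin{corollary}\label{cor:power}
For a power-law envelope of index $\sigma$, with $\kappa$ as in \eqref{eq:kappa} and $n$ large,
\[
c\,n^{-\kappa}(\log n)^{-1/2}\le R_n(\pi)\le C\,n^{-\kappa}(\log n)^3.
\]
\end{corollary}

Here $m^{(\epsilon)}\asymp\epsilon^{-\sigma/(1-\sigma)}$ and $c^{(\epsilon)}\asymp\epsilon^{-\sigma}$. Up to logarithms, the sample size necessary and sufficient for risk $\epsilon$ is therefore
\begin{equation}\label{eq:size}
m^{(\epsilon)}c^{(\epsilon)}/\epsilon,
\end{equation}
whereas $m^{(\epsilon)}/\epsilon$ samples suffice when $\Sigma=I$.

Under \texttt{TRACE} without covariates, the limiting expected number of common species is $\gamma\exp\{-\Phi^{-1}(\epsilon)-1/2\}$ \citep[Proposition 3]{stolf}. The envelope with this profile is $\pi_j=\Phi\{\log(\gamma/j)-1/2\}$, which is covered by the next result.

\begin{corollary}\label{cor:trace}
Suppose that $\Phi^{-1}(\pi_j)+\log j$ is bounded, and let $\epsilon_n=n^{-1}\exp\{2(2\log n)^{1/2}\}$. For $n$ large,
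\[
c\,\epsilon_n(\log n)^{-1/2}\le R_n(\pi)\le C\,\epsilon_n(\log n)^3.
\]
\end{corollary}

Formula \eqref{eq:size} holds here too, but now $m^{(\epsilon)}\asymp c^{(\epsilon)}$. For the \texttt{TRACE} profile, no shrinkage prior can improve uniformly on the count of all pairs by more than logarithmic factors. For power laws a polynomial improvement is possible, without any assumption on $\Sigma$.

The class $\cP(\pi)$ presumes that species are labelled in an order compatible with the envelope. In practice their identities are discovered from the data. This costs little.

\begin{proposition}\label{prop:labels}
Enlarge $\cP(\pi)$ to include all relabellings of the species. For $n\ge2$, bound \eqref{eq:upper} holds for the enlarged class after adding $Cm\log(2+ns_1)/n$. In particular, Corollaries \ref{cor:power} and \ref{cor:trace} are unchanged.
\end{proposition}

The same tools give the total variation rate in two ranges of $\sigma$.

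\begin{proposition}\label{prop:tv}
Let $\pi$ be a power-law envelope of index $\sigma$. Up to powers of $\log n$, the minimax risk over $\cP(\pi)$ under total variation loss is $n^{-1/2}$ if $\sigma\le1/3$, and $n^{-\kappa}$ if $\sigma\ge(\sqrt5-1)/2$.
\end{proposition}

\subsection{Correlation structure and latent factors}

Let $\mathcal{F}_K$ be the set of laws \eqref{eq:model} for which $\Sigma$ is $\Lambda\Lambda^\top$ plus a nonnegative diagonal matrix, where $\Lambda$ has $K$ columns. The intercepts and coefficients are unrestricted.

\begin{theorem}\label{thm:factor}
For a power-law envelope of index $\sigma$ and $K$ large,
\[
c\,K^{1/2-1/\sigma}(\log K)^{-1/\sigma}\le\sup_{P\in\cP(\pi)}\ \inf_{Q\in\mathcal{F}_K}h^2(P,Q)\le C\,K^{1/2-1/\sigma}(\log K)^{3/2+1/\sigma}.
\]
The same bounds hold with $\tv$ in place of $h^2$.
\end{theorem}

Keeping the $K$ most frequent species and discarding the rest also gives a member of $\mathcal{F}_K$, with worst-case error of order $K^{1-1/\sigma}$. Letting the rare species load on the factors gains a factor of about $K^{1/2}$, and no more. Accuracy $\epsilon$ thus requires about $\epsilon^{-2\sigma/(2-\sigma)}$ factors. This exceeds the average of $\epsilon^{-\sigma}$ parameters per species used in Theorem \ref{thm:upper}, so the economy of that theorem cannot be reproduced by simply limiting the number of factors.

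\section{Discussion}

For power-law and \texttt{TRACE} occurrence profiles, the joint law of an infinite community can be learned with no structure on its correlation matrix. Up to logarithms, the worst-case price is the number of common species. The upper bound suggests priors in which the number of free parameters attached to a species decreases with its rarity. We have not shown that any posterior attains the rate, and our estimator searches an exponentially large set.

Several questions remain. The logarithmic factors in the upper and lower bounds do not match, and the total variation rate is undetermined for $1/3<\sigma<(\sqrt5-1)/2$. The least favourable communities have strong correlations, so faster rates may be possible when the spectrum of $\Sigma$ is bounded. Finally, our results concern the law of a sample. They do not imply that individual correlations between rare species can be estimated accurately.

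\begin{thebibliography}{99}

\bibitem[Baraniuk et~al.(2008)]{baraniuk}
Baraniuk, R., M.~Davenport, R.~DeVore, and M.~Wakin (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 253--263.

\bibitem[Birg\'e(2006)]{birge}
Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.

\bibitem[Boucheron et~al.(2009)]{boucheron}
Boucheron, S., A.~Garivier, and E.~Gassiat (2009). Coding on countably infinite alphabets. \emph{IEEE Trans. Inform. Theory} 55, 358--373.

\bibitem[Broderick et~al.(2012)]{broderick}
Broderick, T., M.~I. Jordan, and J.~Pitman (2012). Beta processes, stick-breaking and power laws. \emph{Bayesian Anal.} 7, 439--476.

\bibitem[Chakraborty et~al.(2024)]{chakraborty}
Chakraborty, A., R.~Ou, and D.~B. Dunson (2024). Bayesian inference on high-dimensional multivariate binary responses. \emph{J. Am. Statist. Assoc.} 119, 2560--2571.

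\bibitem[Chattopadhyay et~al.(2019)]{cds}
Chattopadhyay, E., A.~De, and R.~A. Servedio (2019). Simple and efficient pseudorandom generators from Gaussian processes. In \emph{Proc. 34th Computational Complexity Conference}.

\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K.~R. and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Volume 1, pp.~317--366. North-Holland.

\bibitem[Eriksson(2026)]{eriksson}
Eriksson, E. (2026). The unseen species problem revisited. \emph{arXiv:2602.08769}.

\bibitem[Kane(2011)]{kane}
Kane, D.~M. (2011). A small PRG for polynomial threshold functions of Gaussians. In \emph{Proc. 52nd IEEE Symp. Found. Comput. Sci.}

\bibitem[Mauri and Dunson(2025)]{mauri}
Mauri, L. and D.~B. Dunson (2025). Factor pre-training in Bayesian multivariate logistic models. \emph{arXiv:2409.17441}.

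\bibitem[Ovaskainen et~al.(2025)]{coral}
Ovaskainen, O. et~al. (2025). Common to rare transfer learning (CORAL) enables inference and prediction for a quarter million rare Malagasy arthropods. \emph{Nature Methods} 22.

\bibitem[Stolf and Dunson(2024)]{stolf}
Stolf, F. and D.~B. Dunson (2024). Infinite joint species distribution models. \emph{arXiv:2402.13384}.

\bibitem[Teh and G\"or\"ur(2009)]{teh}
Teh, Y.~W. and D.~G\"or\"ur (2009). Indian buffet processes with power-law behavior. In \emph{Advanc. Neur. Inform. Process. Syst.}, Volume 22.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart and Wellner(1996)]{vdv}
van~der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

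\bibitem[Yatracos(1985)]{yatracos}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

\end{thebibliography}

\newpage
\section*{Supplementary materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

We drop the sample index. The symbols $C$ and $c$ denote positive constants that may change from line to line, $\phi$ is the standard normal density, and $\Sigma_S$ is the principal submatrix indexed by $S$. We use three standard facts.

\begin{itemize}
\item[(A)] Two jointly Gaussian standard normal variables with correlation $\cos\vartheta$ fall on opposite sides of a fixed threshold with probability at most $\vartheta$. This follows by differentiating the bivariate normal probability with respect to the correlation.

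\item[(B)] For $0<\eta\le1$, the functions $x\mapsto\Phi(\alpha+x^\top\beta)$ can be partitioned into at most $(e/\eta)^{C(q+1)}$ cells of $L_1(G)$ diameter at most $\eta$. Indeed, they form a VC-subgraph class of index at most $q+3$ \citep[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]{vdv}. Moving the coefficients of a species within a cell, with $x$ and $\varepsilon$ unchanged, alters its indicator with probability at most $\eta$.

\item[(C)] For any finite set $\mathcal{Q}$ of laws, there is an estimator based on $n$ independent observations from $P$ such that, for every $P$,
\[
E\{h^2(\hat P,P)\}\le C\Big\{\min_{Q\in\mathcal{Q}}h^2(P,Q)+\frac{1+\log|\mathcal{Q}|}{n}\Big\};
\]
see \citet{birge}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first prove three lemmas. The first reduces the comparison of two probit models to a comparison of Gaussian laws on a random set, whose expected size is comparable to the expected number of species in a sample.

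\begin{lemma}\label{lem:local}
Let $0<\epsilon\le1$ and $L=\log(em/\epsilon)$. Let $P$ and $P'$ be laws \eqref{eq:model} on $m$ species with the same $(\alpha,\beta)$, and with covariance matrices $\Sigma$ and $\Sigma'$ whose diagonal entries are at most $1+1/L$. There is a random set $S\subseteq\{1,\ldots,m\}$ such that
\begin{gather*}
\pr(j\in S)\le C\big[E\{\Phi(\alpha_j+x^\top\beta_j)\}+\epsilon/m\big],\\
\tv(P,P')\le CL^2\big[\epsilon+E\,\tv\{N(0,\Sigma_S),N(0,\Sigma'_S)\}\big].
\end{gather*}
\end{lemma}

\begin{proof}
Put $T=\lceil L^2\rceil$, $b=2L^{-1/2}$ and $a_j=\alpha_j+x^\top\beta_j$. Take $\xi_t\sim N(0,\Sigma/T)$ and $\xi'_t\sim N(0,\Sigma'/T)$ for $t\le T$, independent of each other and of $x$. Define
\[
w_t=a+\sum_{k<t}\xi'_k+\sum_{k>t}\xi_k,\qquad S_t=\{j:w_{tj}>-b\}.
\]
We pass from $P$ to $P'$ in $T$ steps, the $t$th of which replaces the latent vector $w_t+\xi_t$ by $w_t+\xi'_t$.

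Each coordinate of $\xi_t$ or $\xi'_t$ has variance at most $2/L^2$, and so exceeds $b$ with probability at most $e^{-L}\le\epsilon/m$. Hence, for either latent vector, all species outside $S_t$ are absent except with probability at most $\epsilon$. Given $(x,w_t)$, the two patterns on $S_t$ are the same function of the restrictions of $\xi_t$ and $\xi'_t$ to $S_t$. Total variation is invariant under a common rescaling, so step $t$ costs at most
\[
2\epsilon+E\,\tv\{N(0,\Sigma_{S_t}),N(0,\Sigma'_{S_t})\}.
\]
Summing proves the second claim, with $S=S_t$ for a uniformly random $t$.

For the first claim, condition on $x$ and put $u=-a_j$. If $u\le2$, then $\Phi(a_j)\ge\Phi(-2)$ and there is nothing to prove. If $u>2$, then $u>b$ and
\[
\pr(j\in S\mid x)\le\Phi\{-(u-b)(1+1/L)^{-1/2}\}\le\Phi\{-u+b+u/(2L)\}.
\]
For $u\le3L^{1/2}$ we have $b+u/(2L)\le4L^{-1/2}$. Since $\phi(z)/\Phi(-z)\le1+\max(z,0)$, the right side is at most $C\Phi(-u)$. For larger $u$, monotonicity bounds it by $C\Phi(-3L^{1/2})\le C\epsilon/m$.
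\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ and $\Gamma'$ be covariance matrices of the same finite size, with $\Gamma$ positive definite. Suppose that, for each $j$, $|v^\top(\Gamma'-\Gamma)v|\le\theta_j\,v^\top\Gamma v$ for all $v$ supported on the first $j$ coordinates. Then
\[
\tv\{N(0,\Gamma),N(0,\Gamma')\}\le3\Big(\sum_j\theta_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\Gamma=UU^\top$ with $U$ lower triangular, and put $X=U^{-1}(\Gamma'-\Gamma)U^{-\top}$. The leading $j\times j$ block of $X$ has operator norm at most $\theta_j$. Thus $\sum_{l\le j}X_{jl}^2\le\theta_j^2$, and $\|X\|_F^2\le2\sum_j\theta_j^2$. If $\|X\|_F>1/2$, the claimed bound exceeds one. Otherwise the Kullback--Leibler divergence of $N(0,\Gamma')$ from $N(0,\Gamma)$ is $\{\mathrm{tr}\,X-\log\det(I+X)\}/2\le\|X\|_F^2/2$, and Pinsker's inequality applies.
\end{proof}

The third lemma is the usual restricted isometry argument \citep{baraniuk}, applied after conditioning on the leading species.

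\begin{lemma}\label{lem:sketch}
Let $\Sigma$ be an $M\times M$ covariance matrix and let $1\le d\le M$ be an integer. For $v\in\mathbb{R}^M$, let $k(v)=\#\{j>d:v_j\ne0\}$. There is a positive semidefinite matrix $A$ of rank at most $Cd\log(eM)$ such that
\[
|v^\top(A-\Sigma)v|\le\tfrac18\{k(v)/d\}^{1/2}\,v^\top\Sigma v\qquad\text{whenever }k(v)\le d.
\]
\end{lemma}

\begin{proof}
Write $\Sigma=F+R$, where $R$ is the conditional covariance of an $N(0,\Sigma)$ vector given its first $d$ coordinates. Both matrices are positive semidefinite, $F$ has rank at most $d$, and the first $d$ rows and columns of $R$ vanish. Let $\hat R$ be the average of the outer products of $N=\lceil C_1d\log(eM)\rceil$ independent $N(0,R)$ vectors, and put $A=F+\hat R$.

The singular values of a standard Gaussian matrix with $N$ rows and at most $k\le N$ columns lie within $k^{1/2}+t$ of $N^{1/2}$, except with probability at most $2e^{-t^2/2}$ \citep[Theorem II.13]{davidson}. Fix a set of $k$ coordinates beyond the $d$th, with $1\le k\le d$. Whiten these coordinates on the range of their covariance, and take $t^2=4k\log(eM)$. If $C_1=72^2$, then
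\[
|v^\top(\hat R-R)v|\le9\{k\log(eM)/N\}^{1/2}\,v^\top Rv\le\tfrac18(k/d)^{1/2}\,v^\top\Sigma v
\]
for all $v$ supported on that set and the first $d$ coordinates, except with probability at most $2(eM)^{-2k}$. Since $\sum_{k\ge1}2M^k(eM)^{-2k}<1$, some realization works for all sets. When $k(v)=0$, the error is zero.
\end{proof}

We now attach a label to each model, and show that models with the same label are close.

\medskip\noindent\emph{Step 1: reductions.}
Delete all species beyond the $m$th, at a cost of at most $s_{m+1}<\epsilon$ in total variation. Then replace $\Sigma$ by $(1-\tau)\Sigma+\tau I$, where $\tau=(\epsilon/m)^2$. By (A), this costs at most $2\epsilon$. The reduced model still belongs to $\cP(\pi)$, and the eigenvalues of its correlation matrix are at least $\tau$. The first part of its label lists the cells of (B), with $\eta=\epsilon/m$, that contain its $m$ marginal probability functions. This part takes at most $\exp\{C(q+1)mL\}$ values.

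\medskip\noindent\emph{Step 2: a label for $\Sigma$.}
For $j\le m$, let $d_j$ be the largest $l\le j$ with $s_ls_j\ge l\epsilon^2$. Since $s_1s_j\ge\epsilon^2$ and $s_l/l$ is nonincreasing, $d_j\ge1$ and $D=\sum_{j\le m}d_j\ge m$. Moreover, $d_j\ge\min(j,d_i)$ for $j\le i$.

Let $i$ run over the powers of two $1,2,4,\ldots$ not exceeding $m$. Define $M_i=\min(2i-1,m)$ and the block $I_i=\{i,\ldots,M_i\}$. There are at most $2L$ blocks. For $i\ge2$, each of the $i/2$ indices $j\in(i/2,i]$ has $d_j\ge d_i/2$. Therefore
\begin{equation}\label{eq:budget}
\sum_i i\,d_i\le5D.
\end{equation}

Put $d_i^*=d_i$ if $d_i<i$, and $d_i^*=M_i$ if $d_i=i$; in both cases $d_i^*\le2d_i$. Apply Lemma \ref{lem:sketch} to the leading $M_i\times M_i$ block of $\Sigma$, with $d=d_i^*$. Write the result as $B_iB_i^\top$, where $B_i$ has $M_i$ rows, a fixed number of columns not exceeding $Cd_iL$, and entries bounded by $2$. Round these entries to a grid of mesh $e^{-CL}$, with $C$ so large that $B_iB_i^\top$ moves by at most $\tau\epsilon/(8m)$ in operator norm.

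The rounded matrices form the second part of the label. By \eqref{eq:budget}, it takes at most $\exp(CL^2D)$ values. The total number of labels is thus as claimed.

\medskip\noindent\emph{Step 3: models with the same label.}
Let two reduced models have the same label, and correlation matrices $\Sigma$ and $\Sigma'$. By (B), we may give the second model the coefficients of the first at a cost of at most $\epsilon$.

Let $v$ be supported on $\{1,\ldots,M_i\}$, with $k\le d_i^*$ nonzero coordinates beyond $d_i^*$. The quadratic form of the common rounded matrix approximates both $v^\top\Sigma v$ and $v^\top\Sigma'v$ with relative error at most $\theta=\{(k/d_i^*)^{1/2}+\epsilon/m\}/8\le1/4$. Since $2\theta/(1-\theta)\le3\theta$,
\begin{equation}\label{eq:forms}
|v^\top(\Sigma'-\Sigma)v|\le\{(k/d_i^*)^{1/2}+\epsilon/m\}\,v^\top\Sigma v.
\end{equation}

For $S\subseteq\{1,\ldots,m\}$, put $\ell_i=|S\cap I_i|$ and $k_i=|S\cap(d_i^*,M_i]|$. We claim that
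\begin{equation}\label{eq:bilinear}
\tv\{N(0,\Sigma_S),N(0,\Sigma'_S)\}\le3\epsilon+3\sum_i(\ell_ik_i/d_i^*)^{1/2}.
\end{equation}
This is trivial if some block has $\ell_i\ge1$ and $k_i>d_i^*$. Otherwise, order $S$ increasingly. By \eqref{eq:forms}, Lemma \ref{lem:gauss} applies with the value $(k_i/d_i^*)^{1/2}+\epsilon/m$ at each element of $S\cap I_i$, and \eqref{eq:bilinear} follows.

Now let $S$ be the random set of Lemma \ref{lem:local}. If $d_i=i$, then $k_i=0$. If $d_i<i$, then $s_{d_i+1}\ge s_i\ge\epsilon$, so that
\[
E(\ell_i)\le Cs_i,\qquad E(k_i)\le Cs_{d_i+1}.
\]
By maximality of $d_i$, we have $s_is_{d_i+1}<(d_i+1)\epsilon^2\le2d_i^*\epsilon^2$. The Cauchy--Schwarz inequality now bounds the expectation of each summand in \eqref{eq:bilinear} by $C\epsilon$. There are at most $2L$ summands, so Lemma \ref{lem:local} places the two models within $CL^3\epsilon$ of each other.

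Choosing one reduced model for each label that occurs proves the first assertion. Bound \eqref{eq:upper} follows from (C) and $h^2\le2\tv$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We record two pieces of notation that will be used again. For $u\ge1$ and $\xi\sim N(0,1)$, define the bloom variable $a=u(\xi-u)$ and put $\delta=\phi(u)/u$. Then
\begin{equation}\label{eq:bloom}
a\text{ has density }\delta\exp\{-a-a^2/(2u^2)\},\qquad E(e^a)=e^{-u^2/2}.
\end{equation}
For real $r\ge5$, let $t\ge1$ solve $\phi(t)/t=1/r$, and put $\psi(b)=\Phi(b/t-t)$. Then
\begin{equation}\label{eq:psi}
\psi'(b)=r^{-1}\exp\{b-b^2/(2t^2)\},\qquad\psi(b)\le e^b/r.
\end{equation}
We also use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
(E_Pf-E_Qf)^2\le2(E_Pf^2+E_Qf^2)\,h^2(P,Q).
\end{equation}

\medskip\noindent\emph{Step 1: the family.}
Take $u=\{2\log(2/\epsilon)\}^{1/2}$, so that $E(e^a)=\epsilon/2$ and $\delta\asymp\epsilon/u$. Let $g\sim N_d(0,I)$ and $\eta\sim N_r(0,I)$ be independent of each other and of $\xi$. For a sign matrix $\omega\in\{-1,1\}^{r\times d}$, put $b_j=a+d^{-1/2}\sum_l\omega_{jl}g_l$. Define $2d$ common and $r$ rare species by
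\[
y_l^{\pm}=\one(a\pm g_l>0)\quad(l\le d),\qquad y_j=\one\{b_j+t(\eta_j-t)>0\}\quad(j\le r).
\]
List the common species first, and let all other species be absent. After standardizing the latent variables, this is a model $P_\omega$ of the form \eqref{eq:model}, with $\beta=0$ and intercepts that do not depend on $\omega$.

Given $(a,g)$, the rare species are independent with probabilities $\psi(b_j)$. We have $E(e^{a\pm g_l})=E(e^{b_j})=e^{1/2}\epsilon/2\le\epsilon$. By Markov's inequality and \eqref{eq:psi}, the common species have probability at most $\epsilon$ and the rare species at most $\epsilon/r$. Hence $P_\omega\in\cP(\pi)$.

\medskip\noindent\emph{Step 2: neighbouring models are close.}
Since $\phi(z)/\{\Phi(z)\Phi(-z)\}\le C(1+|z|)$, the Fisher information about $b$ in a Bernoulli variable with mean $\psi(b)$ satisfies
\[
\frac{\psi'(b)^2}{\psi(b)\{1-\psi(b)\}}\le C\,\frac{1+t+|b|/t}{t}\,\psi'(b)\le\frac{Ce^b}{r}.
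\]
The squared Hellinger distance between the Bernoulli laws at $b$ and $b'$ is therefore at most $C(b-b')^2(e^b+e^{b'})/r$.

Suppose that $\omega$ and $\omega'$ differ only at $(j,l)$. Given $(a,g)$, only the law of $y_j$ changes, and $|b_j-b'_j|=2|g_l|d^{-1/2}$. Revealing $(a,g)$ can only increase the distance, so
\begin{equation}\label{eq:near}
h^2(P_\omega,P_{\omega'})\le\frac{C}{rd}\,E\{g_l^2(e^{b_j}+e^{b'_j})\}\le\frac{C\epsilon}{rd}.
\end{equation}

\medskip\noindent\emph{Step 3: distant models are separated.}
Let $\omega$ and $\omega'$ differ on a set $J$ of entries. Almost surely, the observable variable $v_l=y_l^+-y_l^-$ equals $\mathrm{sign}(g_l)\one(|g_l|>|a|)$. Define
\[
f=\sum_{j\le r}y_jf_j,\qquad f_j=d^{-1/2}\sum_{l:(j,l)\in J}\omega_{jl}v_l.
\]
Write $b^0=b_j-d^{-1/2}\omega_{jl}g_l$. Averaging over the sign of $g_l$ gives
\[
E_\omega(\omega_{jl}v_ly_j)=\tfrac12E\Big[\one(|g_l|>|a|)\big\{\psi(b^0+|g_l|d^{-1/2})-\psi(b^0-|g_l|d^{-1/2})\big\}\Big].
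\]
The integrand is nonnegative. The event $\{|a|\le1,\ 1<|g_l|\le2,\ |b^0-a|\le1\}$ has probability at least $c\delta$, and $\psi'\ge c/r$ on $[-4,4]$. The expectation is therefore at least $c\delta/(rd^{1/2})$. For $(j,l)\in J$ it has the opposite sign under $\omega'$. Thus
\[
E_\omega f-E_{\omega'}f\ge c\delta|J|/(rd).
\]

Under either model, with the corresponding $b_j$, conditional independence and \eqref{eq:psi} give
\[
E(f^2\mid a,g)\le\sum_j\psi(b_j)f_j^2+\Big\{\sum_j\psi(b_j)|f_j|\Big\}^2\le\frac1r\sum_j(e^{b_j}+e^{2b_j})f_j^2.
\]
Given $a$, the $v_l$ are independent and symmetric, and each is nonzero with probability at most $e^{-a^2/2}$. Hence $E(f_j^4\mid a)\le4e^{-a^2/2}$. As $b_j-a$ is standard normal and independent of $a$, the Cauchy--Schwarz inequality yields
\[
E(f^2\mid a)\le C(e^a+e^{2a})e^{-a^2/4}.
\]
Integration against \eqref{eq:bloom} gives $E(f^2)\le C\delta$. By \eqref{eq:cs},
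\begin{equation}\label{eq:far}
h^2(P_\omega,P_{\omega'})\ge c\delta\{|J|/(rd)\}^2.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
If $n\le crd/\epsilon$ with $c$ small, then \eqref{eq:near} places the $n$-fold products of neighbouring models within $1/2$ in total variation. By Assouad's lemma \citep[Theorem 2.12]{tsybakov}, every estimator of $\omega$ then makes at least $rd/4$ errors in expectation, for some $\omega$.

Given $\hat P$, let $\hat\omega$ minimize $h(P_{\hat\omega},\hat P)$. Then $h(P_{\hat\omega},P_\omega)\le2h(\hat P,P_\omega)$. Combining \eqref{eq:far} with Jensen's inequality gives $\max_\omega E_\omega\{h^2(\hat P,P_\omega)\}\ge c\delta$, as required.

\subsection{Proof of Corollary \ref{cor:power}}

Put $b=1/\sigma-1$. Then $s_j\asymp j^{-b}$ and $m\asymp\epsilon^{-1/b}$. The inequality $s_ls_j\ge l\epsilon^2$ forces $l\le C\epsilon^{-2\sigma}j^{\sigma-1}$, and so
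\begin{equation}\label{eq:partial}
\sum_{j\le M}d_j\le C\min(M^2,\ \epsilon^{-2\sigma}M^\sigma)\qquad(M\le m).
\end{equation}
Since
\[
2\sigma+\frac{\sigma}{b}=\sigma+\frac1b=\frac1\kappa-1,
\]
we obtain $m\le D\le C\epsilon^{1-1/\kappa}$. Theorem \ref{thm:upper} with $\epsilon=n^{-\kappa}$ gives the upper bound.

For the lower bound take $d=\lfloor c_1\epsilon^{-\sigma}\rfloor$ and $r=\lfloor c_1\epsilon^{-1/b}\rfloor$. If $c_1$ and $\epsilon$ are small, then $r\ge2d$, $\pi_{2d}\ge\epsilon$ and $\pi_{2d+r}\ge\pi_{2r}\ge\epsilon/r$. Also $rd/\epsilon\asymp\epsilon^{-1/\kappa}$. Theorem \ref{thm:lower} therefore applies with $\epsilon$ a small multiple of $n^{-\kappa}$.

\subsection{Proof of Corollary \ref{cor:trace}}

Let $|\Phi^{-1}(\pi_j)+\log j|\le B$. Put $z=-\Phi^{-1}(\epsilon)$ and $j_0=e^{z+B}$, with $\epsilon$ small. From $\Phi(-z-v)\le e^{-zv}\Phi(-z)$ for $v\ge0$, we get $\pi_j\le\epsilon(j_0/j)^z$ for $j\ge j_0$. The sum over $j\ge e^2j_0$ is at most $C\epsilon e^{-z}<\epsilon$. Hence $m\le Ce^z$ and $D\le m^2\le Ce^{2z}$.

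Conversely, $d=r=\lfloor e^{z-B}/3\rfloor$ satisfies $\pi_{2d+r}\ge\epsilon$, so the envelope conditions of Theorem \ref{thm:lower} hold with $rd\asymp e^{2z}$.

Finally, $z=\{2\log(1/\epsilon)\}^{1/2}+o(1)$. For $\epsilon=A\epsilon_n$ with any fixed $A>0$, this gives $z=(2\log n)^{1/2}-2+o(1)$, and so $e^{2z}\sim e^{-4}n\epsilon_n$. Apply Theorem \ref{thm:upper} with $A=1$ and Theorem \ref{thm:lower} with $A$ small.

\subsection{Proof of Proposition \ref{prop:labels}}

Let $F$ be the set of species seen in the first $n'=\lfloor n/2\rfloor$ samples, and let $p_j\le\pi_j$ be the ranked occurrence probabilities. Then $E|F|\le ns_1$. The expected cost in total variation of deleting the species outside $F$ is at most
\[
\sum_jp_j(1-p_j)^{n'}\le m/n'+\epsilon.
\]
When the species in $F$ are ranked by probability, their law belongs to $\cP(\pi)$. There are at most $(1+|F|)^m$ ways to assign members of $F$ to the first $\min(m,|F|)$ ranks. For each assignment, relabel the laws provided by Theorem \ref{thm:upper} accordingly, deleting unassigned ranks. Apply (C) to the union of these sets, using the remaining samples. The result follows from $E\log(1+|F|)\le\log(1+ns_1)$.

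\subsection{Proof of Proposition \ref{prop:tv}}

The lower bound $cn^{-1/2}$ already holds for estimating $\pr(y_1=1)$. The other lower bound follows from Corollary \ref{cor:power} and $\tv\ge h^2/2$.

For the upper bounds, let $\epsilon$ be $n^{-1/2}$ in the first case and $n^{-\kappa}$ in the second. Write $\lesssim$ for inequality up to constants and powers of $\log n$, and use the blocks of Section \ref{sec:upper}. Let $\nu_i$ be the law of $(x,y)$ with the species beyond $M_i$ deleted, restricted to the event $E_i$ that some species in $I_i$ is present. Its mass is at most $s_i$. Let $T_i\nu_i$ be its image under deletion of the species in $I_i$. By telescoping, the law with the species beyond $m$ deleted equals
\begin{equation}\label{eq:telescope}
P_0+\sum_i(\nu_i-T_i\nu_i),
\end{equation}
where $P_0$ is the known law with no species present.

Apply Theorem \ref{thm:upper} to the envelope truncated at $M_i$, and restrict the resulting laws to $E_i$. This gives at most $e^{H_i}$ candidates for $\nu_i$, one of which is at $L_1$ distance $\lesssim\epsilon$. By \eqref{eq:partial}, we may take $1\le H_i\lesssim\min(i^2,\epsilon^{-2\sigma}i^\sigma)$.

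If $\sigma\le1/3$, then $b=1/\sigma-1\ge2$ and $s_iH_i\lesssim1=n\epsilon^2$. If $\sigma\ge(\sqrt5-1)/2$, then $\sigma\ge b$ and $s_iH_i\lesssim\epsilon^{-2\sigma}m^{\sigma-b}\asymp n\epsilon^2$. In both cases $H_i\lesssim n\epsilon$, because $s_i\ge\epsilon$.

Following \citet{yatracos}, consider the at most $e^{2H_i}$ subsets of $E_i$ on which the density of one candidate exceeds that of another. The $L_1$ distance between two candidates is at most twice their largest discrepancy on these sets. Select the candidate whose largest discrepancy from the empirical version of $\nu_i$ is smallest. By the triangle inequality and Bernstein's inequality, its expected $L_1$ error is
\[
\lesssim\epsilon+(s_iH_i/n)^{1/2}+H_i/n\lesssim\epsilon.
\]
Substitute these estimates into \eqref{eq:telescope}, and replace the resulting signed measure by the nearest law in the finite set of Theorem \ref{thm:upper}. There are $O(\log n)$ blocks, so the risk is $\lesssim\epsilon$.

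\subsection{Proof of Theorem \ref{thm:factor}}

Since $h^2\le2\tv$, it suffices to prove the upper bound for $\tv$ and the lower bound for $h^2$. Throughout, $d$ is a large integer.

\medskip\noindent\emph{Upper bound.}
Put $\epsilon=s_dd^{-1/2}\asymp d^{1/2-1/\sigma}$. Then $m=m^{(\epsilon)}\ge d$ and $L\asymp\log d$. Make the two reductions in Step 1 of Section \ref{sec:upper}, and let $A$ be given by Lemma \ref{lem:sketch} with $M=m$. Its diagonal entries are within $d^{-1/2}/8\le1/L$ of one.

For a set $S$, put $k=|S\cap(d,m]|$. If $k\le d$, Lemma \ref{lem:gauss} applies with the value $0$ at species $j\le d$, and $(k/d)^{1/2}$ at the other $k$ species. This gives
\[
\tv\{N(0,\Sigma_S),N(0,A_S)\}\le3kd^{-1/2},
\]
which is trivially true also when $k>d$. For the random set of Lemma \ref{lem:local}, $E(k)\le Cs_d$. Replacing $\Sigma$ by $A$ therefore costs at most $CL^2\epsilon$. After its latent variables are standardized, the new model has at most $Cd\log d$ factors. Take $d=\lfloor cK/\log K\rfloor$.

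\medskip\noindent\emph{Lower bound.}
We construct $e^{cd^2}$ separated laws on $4d+2$ species. For a universal $C_2$, at least half of the $d\times d$ sign matrices have operator norm at most $C_2d^{1/2}$ \citep[Theorem 4.4.5]{vershynin}. By Hoeffding's inequality, a Hamming ball of radius $d^2/4$ contains at most a fraction $e^{-d^2/8}$ of all sign matrices. Greedy selection gives a set $\Omega$ of at least $e^{d^2/8}/2$ matrices obeying the norm bound, any two of which differ in at least $d^2/4$ entries.

Let $a$ be the bloom variable \eqref{eq:bloom} with $e^{-u^2/2}=d^{1/2}\pi_{4d+2}$. Then
\[
\delta\asymp d^{1/2-1/\sigma}(\log d)^{-1/2}.
\]
Let $t$ solve $\phi(t)/t=d^{-1/2}$, and put $\rho=1/(C_2d^{1/2})$. For $\omega\in\Omega$, let $g$ and $g'$ be jointly Gaussian $N_d(0,I)$ vectors with cross-covariance $\rho\,\omega$, independent of $a$. They exist because $\|\rho\,\omega\|\le1$.

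The first two species are $\one(a>0)$ and $\one(a>1)$. For each of the $2d$ coordinates $\zeta$ of $(g,g')$, add the two species $\one\{a+t(\pm\zeta-t)>0\}$. By \eqref{eq:psi} with $r=d^{1/2}$, each of these has probability at most $\pi_{4d+2}$. The first two have probability at most $e^{-u^2/2}\le\pi_2$. The resulting law $P_\omega$ therefore belongs to $\cP(\pi)$.

The event $\{0<a\le1\}$ is observable and has probability of order $\delta$. On this event put $t_a=t-a/t$. Subtracting the two indicators in each pair, we observe
\[
v_j=\mathrm{sign}(g_j)\one(|g_j|>t_a),\qquad v'_l=\mathrm{sign}(g'_l)\one(|g'_l|>t_a).
\]
Uniformly in $0<a\le1$, we have $\Phi(-t_a)\asymp d^{-1/2}$ and $\phi(t_a)\asymp td^{-1/2}$.

Any $k\le4$ distinct coordinates of $(g,g')$ have covariance $I+\Delta$, where $\Delta$ has zero diagonal and entries bounded by $\rho$ in absolute value. Their density relative to $N_k(0,I)$ is
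\[
1+\sum_{j<l}\Delta_{jl}z_jz_l+O\big\{\rho^2(1+\|z\|^4)e^{C\rho\|z\|^2}\big\}.
\]
Since $\rho t^2\to0$, the remainder integrates to $O(\rho^2t^4d^{-k/2})$ over the region where all $|z_j|>t_a$. Conditionally on $a$, it follows that
\[
E(v_jv'_l)=4\rho\,\omega_{jl}\,\phi(t_a)^2\{1+o(1)\},\qquad E\{(v_jv'_l)^2\}=O(d^{-1}).
\]
Now suppose that a product $v_jv_{j'}v'_lv'_{l'}$ involves $k=3$ or $k=4$ distinct coordinates. Then the constant and linear terms in $\Delta$ integrate to zero, by oddness and because $\Delta$ vanishes within $g$ and within $g'$. The expectation of the product is thus $O(\rho^2t^4d^{-k/2})$.

Let distinct $\omega,\omega'\in\Omega$ differ on $J$, and set
\[
f=\one(0<a\le1)\sum_{(j,l)\in J}\omega_{jl}v_jv'_l.
\]
Since $|J|\ge d^2/4$, we have $E_\omega f-E_{\omega'}f\ge c\delta d^{1/2}t^2$. There are $O(d^k)$ products with $k$ distinct coordinates. Hence, under either model,
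\[
E(f^2)\le C\delta\,(d+d^{3/2}\rho^2t^4+d^2\rho^2t^4)\le C\delta dt^4.
\]
By \eqref{eq:cs}, $h^2(P_\omega,P_{\omega'})\ge c_3\delta$ for a constant $c_3>0$.

It remains to count factor models, restricted to the first $p=4d+2$ species. In such a model, the loadings of a species and its idiosyncratic standard deviation form a unit vector in $\mathbb{R}^{K+1}$. Partition the unit sphere into at most $(Cp/\delta)^{K+1}$ cells of angular diameter $c\delta/p$, and partition the coefficients by (B) with $\eta=c\delta/p$. Couple two models by using the same covariates, factors and idiosyncratic noise. If $c$ is small, (A) and (B) show that the restricted models fall into at most $\exp\{Cd(K+q+1)\log d\}$ cells, each of Hellinger diameter at most $(c_3\delta)^{1/2}/4$.

Suppose that every $P_\omega$ were within Hellinger distance $(c_3\delta)^{1/2}/4$ of a member of $\mathcal{F}_K$. Restriction to $p$ species cannot increase this distance. By the triangle inequality, the approximants of distinct $P_\omega$ would lie in distinct cells, forcing
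\[
d^2/8-\log2\le Cd(K+q+1)\log d.
\]
This fails for $d=\lceil C_4K\log K\rceil$, with $C_4$ a large constant and $K$ large. Some $P_\omega$ is therefore at squared Hellinger distance at least $c_3\delta/16$ from $\mathcal{F}_K$. For this choice of $d$,
\[
\delta\asymp K^{1/2-1/\sigma}(\log K)^{-1/\sigma},
\]
which completes the proof.

\end{document}
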